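# The optimal importance function for generalized splitting with Gibbs moves

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how to choose the importance function in the generalized splitting method with Gibbs moves. For every event in a model with independent continuous inputs, we give an explicit importance function for which one Gibbs sweep per move yields exactly the same estimator distribution as independent sampling from the level sets. No other importance function gives a smaller variance with a positive reversible kernel at the same level probabilities and splitting factors. The formula involves the conditional probabilities of the event, and we bound the loss from replacing them by approximations. For arbitrary dependent inputs, allowing one auxiliary uniform variable, we determine the smallest achievable cost up to a polynomial, in terms of a rearrangement problem. Costs are counted in Gibbs sweeps. No result assumes that the Gibbs sampler mixes on the level sets.

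**Keywords** Generalized splitting · Importance function · Gibbs sampler · Rare-event probability estimation · Maximal function · Combinatorial counting

## 1 Introduction

The splitting method of Kahn and Harris (1951) reaches a rare event through a nested sequence of less rare events. These are the level sets of an *importance function*, and a poor choice can destroy the efficiency of the method (Glasserman et al. 1998). For a Markov process the right choice is known. It is the probability of reaching the rare event from the current state (Garvels et al. 2002; Cérou et al. 2019), and Dean and Dupuis (2009) showed that suitable subsolutions can take its place.

Botev and Kroese (2012) introduced the *Generalized Splitting* (GS) algorithm for static problems of the form

$$\ell=\mathbb P(\mathbf X\in A),\qquad \mathbf X=(X_1,\dots,X_n)\sim\pi .$$

It moves points within each level set by an artificial Markov chain, usually a Gibbs sampler. They left the choice of a variance-minimizing importance function open. The dynamic answer does not carry over, because the chain is now defined by the level sets. Changing the importance function changes the process whose hitting probabilities it ought to equal.

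Existing theory takes the level sets as given. One line of work assumes independent sampling from each level set (Guyader et al. 2011; Bréhier et al. 2015). Cérou et al. (2012) showed that this ideal case bounds the asymptotic variance of the fixed effort algorithm from below. Another line assumes that the kernels mix, either globally (Le Fay et al. 2026) or within modes (Mathews and Schmidler 2022; Lee and Santana-Gijzen 2024). Natural importance functions can fail, as Breitung (2019) showed for the related subset simulation method of Au and Beck (2001). To our knowledge, it was not known whether a general event admits any efficient importance function.

We obtain the following results for Gibbs moves.

First, for independent continuous inputs, the ideal case is attained exactly, for every event, with one sweep per move (Theorem 3.1). For an increasing event the importance function is

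$$S^*(\mathbf x)=\max_{1\le j\le n}\mathbb P(\mathbf X\in A\mid X_1=x_1,\dots,X_{j-1}=x_{j-1},\ X_j\ge x_j).\tag{1}$$

It is optimal among all importance functions used with positive reversible kernels.

Second, approximations suffice. A supermartingale bound on $\ell$ gives an importance function whose cost is at most proportional to the looseness of the bound, times $\log^2(1/\ell)$. Approximating the conditional probabilities within a factor $\ell^{-o(1)}$ gives cost $\ell^{-o(1)}$ (Theorem 4.1). For fair binary inputs, every event can be estimated in $O(\log^2(1/\ell))$ sweeps on the discrete cube itself (Proposition 4.1).

Third, for an arbitrary distribution we give a necessary and sufficient condition for the existence of an importance function of polynomial cost, allowing one auxiliary variable (Theorem 5.1). The condition can fail. However, if the log-density relative to a product measure is polynomially bounded, it can always be restored by making the event rarer by a known factor (Corollary 5.1).

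We count transitions of the chains, and not the effort of evaluating the importance function or of sampling its one-dimensional conditionals. Like its dynamic counterpart, $S^*$ is generally not available in closed form. Corollary 4.1 addresses computability.

Section 2 reviews the GS algorithm. Section 3 constructs $S^*$, Sect. 4 treats approximations and counting, and Sect. 5 treats dependent inputs. We close with some open questions.

## 2 Generalized splitting and its ideal version

Let $\pi$ be a distribution on $\mathbb R^n$ from which we can sample, and let $A$ be a Borel set with $0<\ell\le 1/2$. Put $\Lambda=\lceil\log_2(1/\ell)\rceil$. Norms and inner products are those of $L^2(\pi)$.

An importance function and its levels determine sets $D_0\supseteq D_1\supseteq\dots\supseteq D_T=A$, where $D_0$ is the whole space. Conversely, any such sequence arises from $S(\mathbf x)=\max\{t:\mathbf x\in D_t\}$. Write $\ell_t=\pi(D_t)$ and $\pi_t=\pi(\cdot\mid D_t)$. Let $\kappa_t$ be a Markov kernel that preserves $\pi_t$, with $\kappa_0$ an independent draw from $\pi$.

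**Algorithm 2.1** (One run of GS) Given splitting factors $s_0,\dots,s_{T-1}\ge1$, put $\lambda_t=s_0\cdots s_{t-1}$.

1. *Initialization.* Generation 0 is one point drawn from $\pi$.
2. *Splitting.* For $t=0,\dots,T-1$, treat each point of generation $t$ independently. Draw $R_t\in\{\lfloor s_t\rfloor,\lceil s_t\rceil\}$ with mean $s_t$, and make $R_t$ successive $\kappa_t$-transitions from the point. The new states that lie in $D_{t+1}$ join generation $t+1$.
3. *Estimator.* Return $\widehat\ell=N_T/\lambda_T$, where $N_t$ is the size of generation $t$.

A *sweep* resamples coordinates $1,\dots,n$ in turn from their conditional distributions under $\pi_t$. Unless stated otherwise, $\kappa_t$ is one sweep for $t\ge1$. A *symmetric sweep* uses the order $n,\dots,1,\dots,n$. We call a kernel *positive* if it is reversible and positive semidefinite. The symmetric sweep and the random-scan Gibbs sampler are positive. The *ideal algorithm* has $\kappa_t(\mathbf x,\cdot)=\pi_t$.

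By invariance, generation $t$ has mean measure $\lambda_t1_{D_t}\pi$. Hence $\widehat\ell$ is unbiased, $m_t:=\mathbb EN_t=\lambda_t\ell_t$, and $\pi$-null sets are almost surely never visited. The expected number of transitions is $W=\sum_{t<T}s_tm_t$. We define the *cost* as

$$\mathcal C=W\,\mathbb E[\widehat\ell^{\,2}]/\ell^2 .$$

Averaging independent runs gives relative error $\varepsilon\le1$ with at most $\mathcal C/\varepsilon^2$ expected transitions. Crude Monte Carlo is the case $T=s_0=1$ and has cost $1/\ell$.

Define $\varphi_T=1_A$ and

$$\varphi_t=1_{D_t}\,\frac1{s_t}\,\mathbb E\sum_{j=1}^{R_t}\kappa_t^{\,j}\varphi_{t+1}.\tag{2}$$

Then $0\le\varphi_t\le1$ and $\int\varphi_t\,d\pi=\ell$. A point $\mathbf x$ of generation $t$ has on average $\varphi_t(\mathbf x)\lambda_T/\lambda_t$ descendants in generation $T$. The next result is a standard branching process calculation.

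**Proposition 2.1** (Second moment) *We have*

$$\mathbb E[\widehat\ell^{\,2}]=\frac{\ell}{\lambda_T}+\sum_{t<T}\frac1{\lambda_ts_t^2}\,\mathbb E\sum_{\substack{1\le i,j\le R_t\\ i\ne j}}\langle\varphi_{t+1},\kappa_t^{|i-j|}\varphi_{t+1}\rangle\tag{3}$$

*and*

$$\max_t\frac1{m_t}\le\frac{\mathbb E[\widehat\ell^{\,2}]}{\ell^2}\le\frac1{m_T}+\sum_{t:\,s_t>1}\frac{\|\varphi_{t+1}\|^2}{\lambda_t\ell^2}.\tag{4}$$

*With positive kernels, the variance is at least that of the ideal algorithm with the same $\ell_t$ and $s_t$, and $\mathcal C\ge\ln^2(1/\ell)$.*

*Proof* Classify ordered pairs of distinct points of generation $T$ by their last common ancestor, and use the invariance of $\pi_t$. This gives (3). Each inner product is at most $\|\varphi_{t+1}\|^2$, and $\mathbb E[R_t(R_t-1)]\le s_t^2$, which gives the upper bound in (4). The lower bound follows from $\ell^2\le\mathbb E[\widehat\ell^{\,2}]\,\mathbb P(N_t>0)$.

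For a positive kernel, each inner product in (3) is at least $\ell^2/\ell_t$, its value in the ideal algorithm. With $c_t=\ell_t/\ell_{t-1}$ and $\mathbb E[R_t(R_t-1)]\ge s_t(s_t-1)$, this gives $\operatorname{Var}(\widehat\ell)/\ell^2\ge\sum_{t\ge1}(1-c_t)/m_t$. Also $W=\sum_{t\ge1}m_t/c_t$. The last claim follows from the Cauchy–Schwarz inequality and $(1-c)/c\ge\ln^2c$. □

## 3 The optimal importance function for independent inputs

In this section and the next, $\pi$ is a product measure. Write $\mathbf x_{<j}=(x_1,\dots,x_{j-1})$. We use level sets presented in the form

$$D=\{\mathbf x:\ x_j\in B_j(\mathbf x_{<j})\text{ for some }j\}.\tag{5}$$

For $\mathbf x\in D$ let $\tau$ be the first such $j$. The *cell* of $\mathbf x$ is

$$\{\mathbf x_{<\tau}\}\times B_\tau(\mathbf x_{<\tau})\times\mathbb R^{n-\tau}.$$

The cells partition $D$. Under $\pi$, given the cell, coordinate $\tau$ has its marginal law restricted to $B_\tau$, and the later coordinates are independent with their original laws.

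**Lemma 3.1** (A sweep refreshes the cell) *Let $\mathbf Y$ be the result of one sweep on the set (5). For almost every starting point, the law of $\mathbf Y$ given its cell is $\pi$ conditioned on that cell.*

*Proof* Let the sweep start at $\mathbf x$. Condition on $\mathbf Y_{<j}$, and suppose that $Y_i\notin B_i(\mathbf Y_{<i})$ for all $i<j$. Update $j$ draws from the $j$th marginal restricted to

$$\{y:(\mathbf Y_{<j},y,x_{j+1},\dots,x_n)\in D\}.$$

This set contains $B_j(\mathbf Y_{<j})$. So, given that $Y_j$ falls in $B_j(\mathbf Y_{<j})$, it has the marginal law restricted to that set. In that case every completion of $(Y_1,\dots,Y_j)$ lies in $D$, and the remaining updates are unconstrained. Since $\mathbf Y\in D$, this happens for some $j$. □

The sweep may choose among the cells in a complicated way, and it may never reach most of them. We will make that choice irrelevant by giving $A$ the same probability in every cell.

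Take the inputs to be uniform on $[0,1]$. For continuous marginals this is a coordinatewise change of variables, which does not alter the Gibbs sampler. Discrete inputs are covered by running the algorithm on the uniform variables that generate them.

Let $M_j(x_1,\dots,x_j)$, $1\le j\le n$, be Borel functions with values in $[0,1]$. For fixed $\mathbf x_{<j}$, rank the points $y\in[0,1]$ by the value of $M_j(\mathbf x_{<j},y)$, breaking ties in favor of larger $y$. Let $I_j(\mathbf x)$ be the set of points ranked at least as high as $x_j$. Define

$$H_j(\mathbf x)=\frac1{|I_j(\mathbf x)|}\int_{I_j(\mathbf x)}M_j(\mathbf x_{<j},y)\,dy,\qquad S_M(\mathbf x)=\max_jH_j(\mathbf x),\tag{6}$$

with $H_j=M_j$ when $I_j$ has length zero. Thus $H_j\ge M_j$. The function $H_j$ is a Hardy–Littlewood maximal function, familiar from the study of martingale maxima (Dubins and Gilat 1978; Azéma and Yor 1979). Here it removes the overshoot at a level.

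The set $D(\theta)=\{S_M\ge\theta\}$ has the form (5), with $B_j=\{y:H_j(\mathbf x_{<j},y)\ge\theta\}$. We call its cells $\theta$-cells and record two facts about them.

First, if $\theta<\theta'$, then every $\theta'$-cell lies in a single $\theta$-cell. Indeed, the points of a $\theta'$-cell with index $j$ share $H_1,\dots,H_{j-1}$ and all have $H_j\ge\theta$.

Second, whenever $|B_j|>0$,

$$\frac1{|B_j|}\int_{B_j}M_j(\mathbf x_{<j},y)\,dy=\max\Big\{\theta,\ \int_0^1M_j(\mathbf x_{<j},y)\,dy\Big\}.\tag{7}$$

To see this, note that $r=|I_j(\mathbf x)|$ is uniformly distributed when $x_j$ is. The value $H_j$ is the average over $[0,r]$ of the decreasing rearrangement of $M_j(\mathbf x_{<j},\cdot)$. This average is continuous and nonincreasing in $r>0$, and at $r=1$ it is the overall mean. Up to a null set, $B_j$ therefore corresponds to an interval $[0,r]$ on which the average is $\theta$, unless the overall mean already exceeds $\theta$.

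Now let

$$h_j(x_1,\dots,x_j)=\mathbb P(\mathbf X\in A\mid X_1=x_1,\dots,X_j=x_j),$$

so that $h_0=\ell$ and $h_n=1_A$. Define $S^*=S_h$. If $A$ is increasing, then $I_j(\mathbf x)=[x_j,1]$, and we obtain (1).

*Example 3.1* (Sums) For standard exponential inputs and $A=\{\sum_ix_i\ge\gamma\}$, lack of memory gives

$$S^*(\mathbf x)=\max_j\ \mathbb P\big(\mathsf{Gamma}(n-j+1,1)\ge\gamma-x_1-\dots-x_j\big).$$

Next let $A$ be the event that all $n$ bits $1\{x_j>1/2\}$ equal one, as in Example 5.1 of Botev and Kroese (2012). Outside $A$ we get $S^*(\mathbf x)=2^{j-1-n}/(1-x_j)$, where $j$ is the position of the first zero. Thus $S^*$ measures the initial run of ones instead of their total number.

**Theorem 3.1** (Optimality of $S^*$) *For independent uniform inputs and every event $A$, the following hold.*

*(a) Up to a null set, $\{S^*\ge1\}=A$. Moreover, $\mathbb P(S^*(\mathbf X)\ge\theta)=\ell/\theta$ for $\ell\le\theta\le1$.*

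*(b) Let $\ell\le\theta\le\theta'\le1$. From almost every point of $\{S^*\ge\theta\}$, one sweep or one symmetric sweep on this set produces a point $\mathbf Y$ with*

$$\mathbb P(S^*(\mathbf Y)\ge\theta')=\theta/\theta'.$$

*(c) With either kernel, and any levels and splitting factors, $(N_0,\dots,N_T)$ has the same law as in the ideal algorithm.*

*(d) Take any GS algorithm for $A$ with positive kernels, level probabilities $\ell_t$ and splitting factors $s_t$. Then $S^*$, with levels $\ell/\ell_t$, the same $s_t$ and either kind of sweep, has the same $W$ and no larger variance.*

*Proof* Since $H_1\ge\ell$ almost surely, the level $\theta=\ell$ gives the whole space, where a sweep is an independent draw.

Let $\ell<\theta\le1$. In a $\theta$-cell with index $j$ we have $h_{j-1}<\theta$, because $h_0=\ell$ and $h_{j-1}\le H_{j-1}<\theta$ for $j>1$. The mean of $h_j$ over its last argument is $h_{j-1}$, so (7) gives

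$$\mathbb P(A\mid\theta\text{-cell})=\theta.\tag{8}$$

Also $A\subseteq D(\theta)$, because $H_n\ge1_A$. Averaging (8) gives $\ell=\theta\,\pi(D(\theta))$, which proves (a).

The intersection of a $\theta$-cell with $D(\theta')$ is a union of $\theta'$-cells. Applying (8) at both levels gives

$$\theta=\theta'\,\mathbb P(D(\theta')\mid\theta\text{-cell}).$$

Lemma 3.1 now gives (b) for a sweep. It also holds for a symmetric sweep, which ends with a sweep.

By (a) and (b), each transition at level $t$ lands in $D_{t+1}$ with probability $\ell_{t+1}/\ell_t$, whatever happened before. This proves (c). Part (d) follows from (a), (c) and Proposition 2.1. □

The symmetric sweep is itself positive, so for this kernel $S^*$ solves the minimal variance problem. If $\ell=2^{-T}$, then levels $2^{t-T}$ and $s_t=2$ give $\mathcal C=T(T+2)$, whatever the shape of $A$.

*Remark 3.1* (Exact sampling) Proposition 7.1 of Botev and Kroese (2012) gives a sufficient condition for their splitting sampler to be exact. It holds when the kernel is reversible and the chance of reaching the next level does not depend on the current point. By (b), $S^*$ with symmetric sweeps meets this condition for every event.

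*Remark 3.2* (Rejection moves) The theorem does not extend to the Hit-and-Run move that rejects proposals outside the level set. For $n=1$ its proposals are independent draws from $\pi$. Hence $\mathbb P(N_T>0)\le\ell W$, and $\mathcal C\ge1/\ell$ for every importance function.

## 4 Approximate importance functions and counting

We now apply (6) to a surrogate for $h$. The intermediate sets are level sets of $S_M$, and the last set is $A$. Part (a) below is a static counterpart of the subsolution principle of Dean and Dupuis (2009).

**Theorem 4.1** (Surrogates) *Let the inputs be independent and uniform.*

*(a) Suppose that $M_n\ge1_A$ and $\int_0^1M_j\,dx_j\le M_{j-1}$ for $1\le j\le n$, where $M_0$ is a constant. Then there are levels and splitting factors with*

$$\mathcal C\le4\Lambda(\Lambda+1)\,M_0/\ell.$$

*(b) Suppose instead that $h_j\le M_j\le\Gamma h_j$ for $1\le j\le n$. Then there are levels and splitting factors with*

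$$\mathcal C=O\big(\Gamma\Lambda^2\exp(3\sqrt{\Lambda\ln\Gamma})\big).$$

*In particular, $\mathcal C=\ell^{-o(1)}$ if $\Gamma=\ell^{-o(1)}$ as $\ell\to0$.*

*Proof* Suppose first that all splitting factors equal an integer $s$, and that every transition reaches the next level with probability at most $1/s$. Then $m_t\le1$ and $\varphi_t\le s^{t-T}$. Each inner product at level $t$ in (3) is at most $s^{t-T}\ell$. Therefore

$$\mathcal C\le\frac{sT(T+1)}{s^T\ell}.\tag{9}$$

(a) Note that $\ell\le M_0$. If $M_0>1/2$, use crude Monte Carlo. Otherwise let $T=\lfloor\log_2(1/M_0)\rfloor$, $\theta_t=2^{t-T}$ and $s=2$.

For $\theta>M_0$, equation (7) shows that $M_\tau$ has mean $\theta$ in each $\theta$-cell. Given such a cell, $(M_j)_{j\ge\tau}$ is a nonnegative supermartingale. Stopping it at the first $j$ with $H_j\ge\theta'$ gives

$$\theta'\,\mathbb P(D(\theta')\mid\theta\text{-cell})\le\theta.$$

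In the same way, $\theta_1\pi(D(\theta_1))\le M_0\le\theta_0$. Since $A\subseteq D(1)$, Lemma 3.1 shows that (9) applies. Finally, $2^{-T}\le2M_0$.

(b) Let $\theta>\ell$. By (7), the mean of $M_\tau$ in a $\theta$-cell is at least $\theta$. Either it equals $\theta$, or $B_\tau$ has full length and the cell gives $A$ probability $h_{\tau-1}<\theta$. In both cases,

$$\theta/\Gamma\le\mathbb P(A\mid\theta\text{-cell})\le\theta.$$

It follows that $\mathbb P(D(\theta')\mid\theta\text{-cell})\le\Gamma\theta/\theta'$ and $\pi(D(\theta'))\le\Gamma\ell/\theta'$.

Choose

$$s=\max\{2,\lceil e^{\sqrt{\Lambda\ln\Gamma}}\rceil\},\qquad T=\lfloor\log_{s\Gamma}(1/\ell)\rfloor,\qquad\theta_t=(s\Gamma)^{t-T}.$$

If $T=0$, crude Monte Carlo has cost below $s\Gamma$. Otherwise (9) gives $\mathcal C\le s^2\Gamma^{T+1}T(T+1)$, and $T\ln\Gamma\le\sqrt{\Lambda\ln\Gamma}$. □

Chernoff bounds for sums of independent variables come from nonnegative martingales. Sums of such martingales, truncated at one, are supermartingales. Part (a) therefore turns any combination of Chernoff and union bounds into an importance function.

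Approximate counting algorithms also supply surrogates. The next result shows that finding a good importance function is no harder than approximate counting with some variables fixed.

**Corollary 4.1** (Computability) *Consider a family of nonempty sets $A\subseteq\{0,1\}^n$ with polynomial-time membership tests. Suppose that the number of elements with a given prefix has a fully polynomial randomized approximation scheme. Then a randomized polynomial-time procedure produces, with probability at least $1-2^{-n}$, an importance function on $[0,1]^n$ with $\mathcal C=O(n^2)$ whose sweeps take polynomially many operations.*

*Proof* Represent the bits as $1\{x_j>1/2\}$. Run the scheme with accuracy factor $q=1+1/n$ and failure probability $4^{-n}$, using one random seed for all proper prefixes. With probability at least $1-2^{-n}$, all the estimates satisfy $h_j/q\le\widehat h_j\le qh_j$. Put $M_n=1_A$ and

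$$M_j=\min\{1,q^{2(n-j)+1}\widehat h_j\},\qquad j<n.$$

These functions satisfy Theorem 4.1(a), with $M_0\le q^{2n+2}\ell\le16\ell$.

On each half of $[0,1]$, $H_j$ is an explicit monotone function of $x_j$, and the other $H_k$ do not vary with $x_j$. Each Gibbs update is therefore uniform on at most two intervals, whose endpoints require $O(n)$ calls to the scheme. □

For binary inputs one can also do without the underlying uniform variables. The construction is an iterated Calderón–Zygmund decomposition.

**Proposition 4.1** (Binary inputs) *If $\pi$ is uniform on $\{0,1\}^n$, every event has an importance function on $\{0,1\}^n$ with $\mathcal C\le4\Lambda(\Lambda+1)$.*

*Proof* Let $T=\lfloor\log_2(1/\ell)\rfloor$, $\theta_t=2^{t-T}$ and $s_t=2$. We construct $D_{T-1},\dots,D_1$ so that $\theta_t\le\varphi_t\le2\theta_t$ on $D_t$. This holds for $t=T$.

Given $\varphi_{t+1}$, let $M_j=\mathbb E[\varphi_{t+1}(\mathbf X)\mid X_1,\dots,X_j]$, and set $D_t=\{\max_jM_j\ge\theta_t\}$. This set contains $D_{t+1}$. Since $M_0=\ell<\theta_t$ and $M_j\le2M_{j-1}$, the mean of $\varphi_{t+1}$ in each cell lies in $[\theta_t,2\theta_t]$. By Lemma 3.1 the same bounds hold for $\kappa_t\varphi_{t+1}$, and hence for $\varphi_t$.

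We obtain $\ell_t\le\ell/\theta_t$ for $t\ge1$, so $m_t\le1$ and $W\le2T$. Also $\kappa_0\varphi_1=\ell\le\theta_0$. Equation (3) gives

$$\mathbb E[\widehat\ell^{\,2}]\le(T+1)2^{-T}\ell\le2(T+1)\ell^2.\qquad\square$$

*Example 4.1* (SAT counting) The usual importance function is the number of satisfied clauses. Consider the clauses $\neg x_1$ and $x_1\vee x_i$ for $2\le i\le n$. There is one solution, and at least half of all assignments violate exactly one clause. By (4), $\mathcal C\ge s_tm_t/m_{t+1}=\ell_t/\ell_{t+1}$ for every $t$. The usual choice thus has cost at least $2^{n-1}$. By Proposition 4.1, every satisfiable formula admits another choice with cost at most $4n(n+1)$.

## 5 Dependent inputs

Now let $\pi$ be arbitrary. Write $E_i$ for conditional expectation under $\pi$ given all coordinates except the $i$th.

We allow a *randomized* importance function, which also depends on an independent variable $v$ that is uniform on $[0,1)$. Its level sets are

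$$D_t=\{(\mathbf x,v):v<g_t(\mathbf x)\},\qquad1=g_0\ge g_1\ge\dots\ge g_T=1_A,$$

and update $i$ resamples $(x_i,v)$ jointly. Ordinary importance functions are the case $g_t\in\{0,1\}$.

In this setting $\varphi_t=F_t(\mathbf x)1_{D_t}$ for a function $F_t$, and

$$\ell_t=\int g_t\,d\pi,\qquad\|\varphi_t\|^2=\int F_t^2g_t\,d\pi.$$

The recursion (2) first replaces $F_{t+1}$ by $F_{t+1}g_{t+1}/g_t$. Each coordinate update then acts by

$$F\mapsto E_i(Fg_t)/E_ig_t,\tag{10}$$

which is a conditional expectation under the measure $g_t\pi$. We read $0/0$ as $0$.

**Lemma 5.1** (Removing the auxiliary variable) *If $\pi$ has a Lebesgue density, the quantities $\ell_t$ and $\|\varphi_t\|$ of a randomized importance function are limits of those of ordinary ones.*

*Proof* Let $\Theta_N(\mathbf x)$ be the fractional part of $N\sum_ix_i$, and put $D_t^N=\{\Theta_N<g_t\}$. These sets are nested and end with $A$. By the Riemann–Lebesgue lemma, on almost every coordinate line $\Theta_N$ is asymptotically uniform and independent of the position. Hence $E_i(F1_{D_t^N})\to E_i(Fg_t)$ almost everywhere, for every bounded $F$.

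Apply this to the numerator and denominator of each update. Since the updates are $L^1$ contractions, induction gives $\varphi_t^N-F_t1_{D^N_t}\to0$ in $L^1(\pi)$. All these functions are bounded, so the claim follows. □

The upper bounds below are obtained from (4). They therefore hold without randomization whenever $\pi$ has a density.

We begin with the case where the *unconditioned* Gibbs sampler mixes. The level sets are grown outward from $A$, in the manner of the divisible sandpile of Levine and Peres (2009).

**Proposition 5.1** (Mixing of the unconditioned sampler) *Suppose that $\|E_1\cdots E_nz\|\le(1-\delta)\|z\|$ for all $z$ of mean zero, where $\delta>0$. Let each level use a single coordinate update, in cyclic order, counted as $1/n$ of a sweep. Then every event has a randomized importance function with $\mathcal C=O(\Lambda^2/\delta)$.*

*Proof* Let $Q=\lfloor\log_2(1/(64\ell))\rfloor$. If $Q<1$, use crude Monte Carlo. Otherwise construct the levels backward, in phases $q=1,\dots,Q$ of $\lceil3/\delta\rceil$ sweeps each. In phase $q$ put $\theta=2^{-q}$.

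Write $u=Fg$, starting from $u=g=1_A$. We maintain $u\ge\theta g$. For the update of coordinate $i$, choose the new level function $g'$ so that

$$g\le g'\le1,\qquad E_ig'=\min\{1,E_iu/\theta\}.$$

By (10), the new functions are $F'=\max\{\theta,E_iu\}$ on $\{g'>0\}$ and $u'=F'g'$. The excess $z=(u-\theta)_+$ therefore satisfies

$$z'=(E_iu-\theta)_+\le E_iz.$$

At every level of the phase,

$$\int g\,d\pi\le\ell/\theta,\qquad\|\varphi\|^2=\int(\theta+z)u\,d\pi\le2\theta\ell+\|z\|^2.$$

Over one phase the unconditioned sampler contracts mean-zero functions by a factor of at most $1/8$. The final excess is supported on a set of probability at most $\ell/\theta\le1/64$. Its norm is thus at most $1/8+1/8$ times that of the initial excess, which is at most the initial value of $\|\varphi\|$.

Let $\nu_q$ be the value of $\|\varphi\|^2$ at the end of phase $q$. Then $\nu_0=\ell$ and $\nu_q\le2\cdot2^{-q}\ell+\nu_{q-1}/16$. Hence $\nu_q\le3\cdot2^{-q}\ell$, and $\|\varphi\|^2\le8\cdot2^{-q}\ell$ throughout the phase.

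Use splitting factor 2 at one level in each phase and 1 elsewhere. In phase $q$ we then have $2^{Q-q}\le\lambda_t\le2^{Q-q+1}$. So $m_t\le1$, $m_T\ge1/128$ and $W=O(Q/\delta)$. The right side of (4) is $O(Q)$. □

We now drop all assumptions on $\pi$. A *rearrangement* of $A$ in $K\ge1$ steps is a sequence of functions and coordinates with

$$u_0=1_A,\qquad0\le u_k\le1,\qquad E_{i_k}u_k=E_{i_k}u_{k-1}\quad(1\le k\le K).$$

One may picture a fluid that fills $A$. It can be redistributed freely along coordinate lines, but it cannot be compressed beyond its initial density. Define the *dilution number*

$$\Delta(A)=\inf\max\{K,\ \|u_K\|^2/\ell^2\},$$

where the infimum is over all rearrangements. For a fixed sequence of coordinates, minimizing $\|u_K\|^2$ is a convex problem. It involves neither a Markov chain nor nested sets.

**Theorem 5.1** (Existence of an efficient importance function) *For any $\pi$ and $A$, let $\mathcal C^*(A)$ be the infimum of the cost over randomized importance functions, levels and splitting factors, with one sweep per move. There is an absolute constant $c$ such that*

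$$\frac{\Delta(A)}{2n}\le\mathcal C^*(A)\le c\,n^2\Lambda^{17}\Delta(A)^{12}.$$

Thus a cost polynomial in $n$ and $\log(1/\ell)$ is achievable if and only if the dilution number is polynomial in them. We have not tried to optimize the exponents.

The proof uses an $L^p$ energy estimate, as in Eberle and Marinelli (2010), and a decomposition into components, as in Lee and Santana-Gijzen (2024). Here the components are paths constructed from the rearrangement. Guo et al. (2025) use transport in place of mixing for annealed Langevin sampling.

*Proof of the lower bound* Follow $u=Fg$ through the recursion (2). A change of level leaves $u$ unchanged. An update (10) preserves $E_iu$ and keeps $0\le u\le1$. Rearrangements with a common coordinate sequence form a convex set, and idle steps are allowed. Hence $F_1g_1$ ends a rearrangement with $K\le n\sum_t\lceil s_t\rceil$ steps.

By (4), $\mathcal C\ge\sum_ts_t$, so $K\le2n\mathcal C$. Conditioning on generation 1 gives $\mathbb E[\widehat\ell^{\,2}]\ge\|\varphi_1\|^2/s_0$. Since $W\ge s_0$, we get

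$$\mathcal C\ge\|\varphi_1\|^2/\ell^2\ge\|F_1g_1\|^2/\ell^2.\qquad\square$$

*Proof of the upper bound* Fix a rearrangement, and put $\chi=\|u_K\|^2/\ell^2\ge1$ and $J=K\Lambda$. We construct levels with $\mathcal C=O(n^2J^{11}\Lambda^6\chi)$, which suffices.

*Step 1: A random path.* Resampling coordinate $i_k$ under $u_k\pi$ carries $u_{k-1}\pi$ to $u_k\pi$. Call these $K$ moves a round. Start a round from $\mathbf Y_0\sim\pi(\cdot\mid A)$. Whenever a round ends in $A'=A\cap\{u_K\le1/2\}$, start another, up to $\Lambda$ rounds in all. This gives a path $\mathbf Y_0,\dots,\mathbf Y_\sigma$ with $\sigma\le J$.

By induction, the subprobability law of the position after move $j$ of round $r+1$ is at most $2^{-r}u_j\pi/\ell$. In particular, $\mathbb P(\mathbf Y_\sigma\in A')\le2^{-\Lambda}\le\ell$.

Let $U_0=1$, and let $U_k=u_j(\mathbf Y_k)$ if move $k$ is the $j$th of its round. Define $b_k=1/\max_{k\le j\le\sigma}U_j$. Then $1=b_0\le\dots\le b_\sigma$, and for each $k$,

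$$\ell\,\mathbb E[b_k\delta_{\mathbf Y_k};\,k\le\sigma]\le\pi,\tag{11}$$

where $\delta_{\mathbf y}$ is the point mass at $\mathbf y$. Define the capacity of the path by

$$V=1+\frac1J\sum_{k=1}^\sigma b_k1\{\mathbf Y_k\notin A\}.$$

Unless $\mathbf Y_\sigma\in A'$, we have $1/V\le2JU_\sigma$. Since $\mathbb EU_\sigma\le2\ell\chi$,

$$\mathbb E[1/V]\le5J\ell\chi.\tag{12}$$

*Step 2: The levels.* For $\xi\ge1$ put

$$\beta_k=\min\{b_k,\xi\},\qquad w_0=1,\qquad w_k=\frac{\beta_k}{J}1\{\mathbf Y_k\notin A\}\quad(1\le k\le\sigma).$$

The sum $\sum_kw_k$ is continuous and nondecreasing in $\xi$. It is at most $2\xi$ and eventually equals $V$. For $a\ge2$, choose on each path the smallest $\xi\ge1$ with $\sum_kw_k=\min\{a,V\}$, and define $G_a$ by

$$G_a\pi=\ell\,\mathbb E\sum_kw_k\delta_{\mathbf Y_k}.$$

Then $G_a$ is nondecreasing in $a$, and $\int G_a\,d\pi\le\ell a$. By (11), $1_A\le G_a\le1$. Moreover,

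$$\ell\,\mathbb E[\beta_k\delta_{\mathbf Y_k};\,k\le\sigma]\le JG_a\pi.\tag{13}$$

This follows from (11) on $A$, and from the definition of $w_k$ outside $A$.

Put $\eta=(512\,nJ^5\Lambda^2)^{-1}$. Let $a_T=1$, $a_{T-1}=2$, and $a_t=a_{t+1}/(1-\eta)$ for smaller $t\ge1$. Choose $T$ as large as possible subject to $a_1\le2^{\Lambda+1}$. Then $1\le a_1\ell\le4$ and $T\le2+\Lambda/\eta$. Use $s_0=1$, and for $1\le t<T$ use $g_t=G_{a_t}$ and $s_t=a_t/a_{t+1}$.

*Step 3: An inequality along the paths.* Let $z$ be bounded. Suppose that for each $i$ there is a function $z_i$, not depending on $x_i$, with $\int(z-z_i)^2G_a\,d\pi\le\mathcal E$. Move $k$ changes one prescribed coordinate, and $\beta_{k-1}\le\beta_k$. So (13) gives

$$\ell\,\mathbb E\big[\beta_{k-1}(z(\mathbf Y_k)-z(\mathbf Y_{k-1}))^2;\,k\le\sigma\big]\le4J\mathcal E.$$

By the Cauchy–Schwarz inequality and the monotonicity of $\beta$,

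$$\beta_k(z(\mathbf Y_k)-z(\mathbf Y_\sigma))^2\le J\sum_{j=1}^\sigma\beta_{j-1}(z(\mathbf Y_j)-z(\mathbf Y_{j-1}))^2.$$

Since $\sum_kw_k/\beta_k\le2$, we conclude that

$$\ell\,\mathbb E\sum_kw_k(z(\mathbf Y_k)-z(\mathbf Y_\sigma))^2\le8J^3\mathcal E.\tag{14}$$

*Step 4: Energy decay.* Consider one backward step, from $a$ to $a'=a/(1-\eta)$. Denote the weights by $w_k,w_k'$ and the level functions by $g,g'$. Call a path *full* if $V<a'$, and let $\bar g$ be the part of $g'$ contributed by full paths.

We analyze a modified recursion that discards some mass. It starts from $F_{T-1}$. At each change of level it uses

$$F'=Fg/\widetilde g,\qquad\widetilde g=g'+\eta\bar g,$$

in place of $Fg/g'$, and it then averages as in (2). The modified functions lie between $0$ and the true ones.

Let $p=\Lambda+1$ and $z=(F')^{p/2}$. Put

$$\Psi=\int F^pg\,d\pi,\qquad\Psi'=\int z^2g'\,d\pi,$$

and let $\Psi''$ be the corresponding integral after one sweep. Bernoulli's inequality gives $(\widetilde g/g)^\Lambda\ge1+\Lambda(1-g/\widetilde g)$, and hence

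$$\Psi\ge\Psi'+\Lambda\int z^2(\widetilde g-g)\,d\pi.\tag{15}$$

For a conditional expectation $P$ under $g'\pi$ and any $f\ge0$, Jensen's inequality gives

$$\int\big(f^{p/2}-(Pf)^{p/2}\big)^2g'\,d\pi\le\int\big(f^p-(Pf)^p\big)g'\,d\pi.$$

Sum this over the $n$ updates of the sweep and use the Cauchy–Schwarz inequality. The function obtained after update $i$ does not depend on $x_i$. Thus Step 3 applies to $z$ at $a'$, with $\mathcal E=n(\Psi'-\Psi'')$.

On a path that is not full, the numbers $e_k=w'_k-w_k-\eta w_k'$ sum to zero. If $w_k'>w_k$, then $w_k=\xi/J\ge a/(2J)\ge a'/(4J)$, while $w_k'-w_k\le\eta a'$. So $|e_k|\le4J\eta w_k'$ for every $k$. Full paths make a nonnegative contribution to $\widetilde g-g-\eta g'$. Therefore

$$\int z^2(\widetilde g-g)\,d\pi\ge\eta\Psi'-4J\eta\,\ell\,\mathbb E\sum_kw_k'\,|z(\mathbf Y_k)^2-z(\mathbf Y_\sigma)^2|.$$

Use $|x^2-y^2|\le\epsilon x^2+2(x-y)^2/\epsilon$ with $\epsilon=1/(8J\Lambda)$, and then (14). The right side is at least

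$$\eta\Big(1-\frac1{2\Lambda}\Big)\Psi'-512J^5\Lambda\eta\,\mathcal E.$$

By (15) and the choice of $\eta$,

$$\Psi\ge\Psi''+(\Lambda-\tfrac12)\eta\Psi'\ge\big(1+(\Lambda-\tfrac12)\eta\big)\Psi''\ge(1-\eta)^{-(\Lambda-1)}\Psi''.$$

The last inequality uses $\eta\le1/(2\Lambda^2)$. The remaining averaging in (2) cannot increase the integral.

At $a=2$ we have $\Psi\le\ell$. So at every level, $\Psi\le\ell(2/a)^{\Lambda-1}\le\ell(4/a)^\Lambda$. Since $(F-y)_+\le F^p/y^\Lambda$ and $\Psi'\le\Psi$, we obtain

$$\int(F-8/a)_+\,g\,d\pi\le\ell^2,\qquad\int(F'-8/a)_+\,g'\,d\pi\le\ell^2.\tag{16}$$

*Step 5: The discarded mass.* By (16), the step from $a$ to $a'$ discards mass

$$\eta\int F'\bar g\,d\pi\le\frac{16\eta\ell}{a'}\,\mathbb E[V;\,V<a']+\eta\ell^2.$$

The sum of $\eta V/a'$ over all levels $a'>V$ is at most 1, and there are at most $\Lambda/\eta$ steps. The mass discarded up to level $a_t$ is therefore at most $16\ell\,\mathbb P(V<a_t)+\Lambda\ell^2$. For the true functions it follows that

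$$\int(F_t-8/a_t)_+\,g_t\,d\pi\le16\ell\,\mathbb P(V<a_t)+(\Lambda+1)\ell^2.\tag{17}$$

For fixed $y\ge0$, neither a change of level nor an update increases $\int(F-y)_+\,g\,d\pi$. Given $8/a_t\le y\le1$, apply (17) at the smallest level $a\ge8/y$. That level is at most $\min\{a_t,16/y\}$, so

$$\int(F_t-y)_+\,g_t\,d\pi\le16\ell\,\mathbb P(V<16/y)+(\Lambda+1)\ell^2.$$

For smaller $y$ the left side is at most $\ell$. Now use $F_t^2=2\int_0^1(F_t-y)_+\,dy$, together with (12) and $\ell\le4/a_t$. This gives

$$\|\varphi_t\|^2\le\frac{16\ell}{a_t}+512\,\ell\,\mathbb E[1/V]+2(\Lambda+1)\ell^2=O(J\chi\ell/a_t).$$

The same bound is immediate for $t=T$.

Finally, $\lambda_t=a_1/a_t$ for $t\ge1$. Thus $m_t\le4$, $m_T\ge1$ and $W\le8T$. The right side of (4) is $O(TJ\chi)$. Since $T=O(nJ^5\Lambda^3)$, the required bound follows. □

*Example 5.1* (An event with no efficient importance function) On $\{0,1\}^n$, $n\ge2$, give the origin probability $\ell=2^{-n}$ and each of its neighbors probability $\ell^2$. Spread the remaining probability uniformly, and let $A$ consist of the origin. One step of a rearrangement removes mass at most $\ell^2$ from $A$. So either $K\ge1/(2\ell)$ or $u_K(\mathbf 0)\ge1/2$. Hence $\Delta(A)\ge1/(4\ell)$, and every importance function has cost at least $2^n/(8n)$.

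The obstruction is a bottleneck narrower than the event itself. It can be removed by shrinking the event.

**Corollary 5.1** (Thinning) *Suppose that $\pi$ has a density between $e^{-\omega}$ and $e^{\omega}$ with respect to a product probability measure. Add an independent uniform input $X_{n+1}$, and let $\varepsilon=e^{-3\omega}$. For every $A$, the event $A\times[0,\varepsilon]$, of probability $\varepsilon\ell$, has a randomized importance function with cost polynomial in $n$, $\omega$ and $\Lambda$.*

*Proof* One step along coordinate $n+1$ turns the indicator of the event into $\varepsilon1_A$. Let $\mu_j$ be the product of the law of $(X_1,\dots,X_j)$ under $\pi$ and the law of $(X_{j+1},\dots,X_n)$ under $\pi(\cdot\mid A)$. The measures $\mu_{j-1}$ and $\mu_j$ have the same marginal on the coordinates other than $j$. Also $\varepsilon\ell\,d\mu_j/d\pi\le\varepsilon e^{3\omega}=1$.

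The functions $\varepsilon\ell\,d\mu_j/d\pi$, $j=1,\dots,n$, therefore continue the rearrangement, and the last one is the constant $\varepsilon\ell$. The dilution number is at most $n+1$, and Theorem 5.1 applies. □

In Example 5.1 one can take $\omega=n\ln2$. Thinning then reduces the best possible cost from exponential to polynomial.

## 6 Conclusions and suggestions for future work

For independent continuous inputs, the ideal model of splitting is realized by an ordinary Gibbs sampler with the right level sets. The sampler does not have to explore those sets, because every cell it can reach offers the same chance of success. In practice this suggests building importance functions from approximate conditional probabilities through (6). For dependent inputs, the dilution number decides whether an efficient choice exists.

Several questions remain. The exponents in Theorem 5.1 are large, and we do not know the correct ones. Theorem 3.1 does not exclude that kernels which are not positive beat the ideal variance through negative correlations. We also do not know whether the loss in Theorem 4.1(b) can be made polynomial in $\Gamma$ and $\Lambda$. Finally, Remark 3.2 shows that a theory for moves based on rejection must take the thickness of the event into account.
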